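# Hidden Mixture Transition Distributions: Recovering a Granger Causality Network from Six Series in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality networks for categorical time series are usually estimated on the premise that every series is observed. We show that in the mixture transition distribution (MTD) model almost all of the series can be hidden. We give an algorithm that recovers the graph and all transition laws of $d$ hidden series from the joint laws of the observations at four time points. It runs in time polynomial in $d$, although the hidden chain has $m^d$ states. It succeeds under rank conditions on observable matrices, and these conditions also exclude every other MTD explanation of the same size.

The conditions hold generically with a bounded number of observed mixtures of the hidden series, provided each series depends on its own past and lies downstream of a feedback loop of length proportional to $d$. For Hamiltonian graphs six observed series suffice. A variant recovers a generic fully connected MTD model from any six of its own series. We also prove a finite-sample bound that is polynomial in the dimension, the mixing time and an observable condition number. On an explicit open set of models with seven observed series, this bound is polynomial in $d$.

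## 1. Introduction

A Granger causality network has an edge $j\to i$ when the past of series $j$ helps to predict series $i$, given the past of the others. For categorical data, Tank, Li, Fox and Shojaie [17] made this network estimable in high dimensions by finding a convex parameterization of Raftery's MTD model [13].

Their method needs every series to be observed, which is seldom the case. In their own seizure analysis the categorical states are latent, and are first imputed from a model that treats the channels as independent. More generally, a few sensors record a mixture of many interacting sources. Can the network among the sources still be computed?

There are two reasons for doubt. In a linear Gaussian model the answer is no, because a change of hidden coordinates alters the graph without altering the observations. Also, $d$ hidden series with $m$ categories form a hidden Markov model (HMM) with $m^d$ states. HMMs are generically identifiable [1] and can be learned by spectral methods [10], even with more states than output symbols [11, 16]. But these methods return an unstructured transition matrix, at a cost polynomial in the number of states. With a bounded output alphabet they would need joint laws of $\Omega(d)$ time points.

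Earlier work on causal structure with hidden series restricts the hidden part. For vector autoregressions, Jalali and Sanghavi [12] recover the observed block when it is sparse and a few hidden series act on many observed ones. Geiger et al. [6] identify the observed block and some confounding effects under non-Gaussian noise, with no more hidden than observed series. Salehkaleybar et al. [14] recover hidden subgraphs that are directed trees. For discrete data, Boyen, Friedman and Koller [4] search for hidden structure by EM, without recovery guarantees. Gómez Uribe [7] studies estimation in the partially observed influence model. Benjamini, Helman Tov and Zhukovskii [3] distinguish almost all pairs of unweighted graphs from one vertex of a noisy voter model.

We show that hidden MTD networks can be recovered in polynomial time from moments of order at most four (Theorem 1). For a broad class of graphs with feedback, the number of observed series need not grow with $d$ (Theorems 2 and 3). The algorithm of Theorem 1 is stable under sampling error (Theorem 4). To our knowledge, this is the first polynomial-time guarantee for recovering an arbitrarily large network of interacting categorical series from a bounded number of observed ones.

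The method rests on the additive form of the MTD model. Classical realization theory [9, 10] finds the linear and quadratic functions of the hidden state, but only as abstract vectors. To locate the individual series we need to know how these vectors multiply. Forecasting commutes with multiplication up to a conditional covariance, and in an MTD model these covariances span a space of dimension only $O(dm^2)$. We compute the span of their forecasts from the data and project it out. This gives a closed formula for the multiplication table.

Three other ingredients are borrowed. The closure of low-order moments is known for the influence model [2]. Conditional heteroskedasticity is a known source of identification in factor models [15]. The splitting of a space of forms by its center goes back to Harrison [8]. Proofs are given in the supplementary sections.

## 2. Hidden Categorical Time Series and Granger Causality

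### 2.1. The MTD model

Let $x_t=(x_{1t},\dots,x_{dt})\in\{1,\dots,m\}^d$ be a stationary Markov chain with marginal law $\pi$. As in [17], its coordinates are conditionally independent given $x_{t-1}=x$, with laws

$$p_i(k\mid x)=\mathbf z^{i0}_k+\sum_{j=1}^d\mathbf Z^{ij}_{kx_j}.\tag{2.1}$$

Every additive conditional law can be written in this way with nonnegative entries, by moving row minima into the intercept. Series $j$ is Granger non-causal for series $i$ exactly when the columns of $\mathbf Z^{ij}$ are equal [17]. The Granger graph therefore has an edge $j\to i$ when

$$\delta_{ij}=\max_{k,l,l'}|\mathbf Z^{ij}_{kl}-\mathbf Z^{ij}_{kl'}|>0.$$

### 2.2. Readouts

We observe only a vector $y_t$ of categorical *readouts*. Given the hidden path, all readouts at all times are independent. Each readout at time $t$ has an additive law of the form (2.1) given $x_t$, with its own number of categories. Thus $(x_t,y_{t-1})$ is an MTD chain in which $d$ series are unobserved. A readout may mix many hidden series or copy one exactly.

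We call this a *hidden MTD model*. A *relabeling* permutes the hidden series and the categories within each of them. It does not change the law of the observations.

Let $\mathcal I$ be the set of centered indicators of the readout categories, omitting one category per readout, and put $r=|\mathcal I|$. For $g\in\mathcal I$ define

$$c_g(x)=\mathbb E[g(y_t)\mid x_t=x].$$

### 2.3. Linear and quadratic functions

Put $q=m-1$. Let $U_i$ be the $q$-dimensional space of mean-zero functions of $x_i$, and set

$$U=\bigoplus_iU_i,\qquad V_1=\mathbb R1\oplus U,\qquad V=V_1\oplus\bigoplus_{i<j}U_iU_j.$$

Here $U_iU_j$ is the span of the pointwise products. Each $c_g$ lies in $U$.

We distinguish pointwise products from formal ones. Let $\mathcal S$ be the symmetric square of $U$. In any basis it is the space of symmetric matrices, with $u\odot v=(uv^\top+vu^\top)/2$. Write

$$\mathcal S=\mathcal D\oplus\mathcal X,\qquad\mathcal D=\bigoplus_iU_i\odot U_i,\qquad\mathcal X=\bigoplus_{i<j}U_i\odot U_j,$$

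and let $\Delta$ be the projection onto $\mathcal D$ along $\mathcal X$. The relevant dimensions are

$$n=\dim U=dq,\qquad\nu=\dim V=1+n+\tbinom d2q^2,\qquad\kappa=\dim\mathcal D=\tfrac12dq(q+1).$$

The *multiplication map* $\mu:\mathcal S\to V$ is given by $\mu(u\odot v)=uv$. It sends $\mathcal D$ into $V_1$, and $\mathcal X$ isomorphically onto $\bigoplus_{i<j}U_iU_j$. Hence

$$\mu^{-1}(V_1)=\mathcal D.\tag{2.2}$$

Let $PF(x)=\mathbb E[F(x_1)\mid x_0=x]$. By (2.1) and stationarity, $P$ preserves $U$. Define

$$\Phi(u\odot v)=Pu\odot Pv,\qquad J=P\mu-\mu\Phi.$$

Then $J(u\odot v)=\operatorname{Cov}(u(x_1),v(x_1)\mid x_0)$. Conditional independence gives $J=0$ on $\mathcal X$, that is,

$$J=J\Delta.\tag{2.3}$$

In particular, $P$ preserves $V$.

## 3. Moments, Identifiability and Granger Causality

### 3.1. Observable matrices

Fix a lag $L\ge1$. Let $\Omega$ be the set of tuples $(s,j,g,g')$ with $0\le s\le L$, $1\le j\le L$ and $g,g'\in\mathcal I$. Let $\xi$ be the random vector with entries

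$$1,\qquad g(y_s)\ \ (g\in\mathcal I,\ 0\le s\le2L),\qquad g(y_s)g'(y_{s+j})\ \ ((s,j,g,g')\in\Omega).$$

Let $\xi^{(a)}$ be $\xi$ shifted $a$ steps forward. Let $\eta$ be $\xi$ with each $y_s$ replaced by $y_{-1-s}$. The matrices

$$H_a=\mathbb E[\eta\,\xi^{(a)\top}],\qquad0\le a\le L,$$

depend only on joint laws of the observations at no more than four time points.

Let $f$ be the linear map into $V$ whose columns are the entries of $\mathbb E[\xi\mid x_0]$. For $F\in V$ let $h(F)=\mathbb E[\eta F(x_0)]$. Past and future observations are independent given $x_0$, so

$$H_a=hP^af.\tag{3.1}$$

**Assumption 1.** $H_0$ has rank $\nu$, and its columns indexed by $g(y_s)$, $1\le s\le L$, have rank $n$.

Under Assumption 1, $h$ is injective and $f$ is onto. We identify $V$ with the column space of $H_0$ through $h$, and use the Euclidean structure of that space. The first column is the function $1$, the columns $g(y_s)$ are the functions $P^sc_g$, and these span $U$. Moreover $P^a=H_aH_0^\dagger$ on $V$, where $\dagger$ denotes the pseudoinverse. So $\mathcal S$ and $\Phi^a$ are known as well. The map $\mu$ and the spaces $U_i$ are not yet known.

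Define $f_2:\mathbb R^\Omega\to V$ and $b:\mathbb R^\Omega\to\mathcal S$ by their columns:

$$f_2(s,j,g,g')=P^s\mu(c_g\odot P^jc_{g'}),\qquad b(s,j,g,g')=P^sc_g\odot P^{s+j}c_{g'}.$$

The first is the forecast of the product $g(y_s)g'(y_{s+j})$, and is a column of $H_0$. The second is the formal product of the two separate forecasts, each of which is a column of $H_0$. Put

$$\mathcal R=f_2(\ker b).$$

Intuitively, if a combination of products of forecasts cancels, then the forecast of the same combination of products consists only of conditional covariances. We will see that $\dim\mathcal R\le L\kappa$ always holds.

**Assumption 2.** $\dim\mathcal R=L\kappa$.

Let $Q$ be the orthogonal projection of $V$ with kernel $\mathcal R$.

**Assumption 3.** The map $\Gamma F=(QF,QPF,\dots,QP^LF)$ is injective on $V$.

All three assumptions are statements about observable moments.

### 3.2. Recovering the network

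> **Algorithm 3.1.** Recovery of a hidden MTD model.
>
> 1. From $H_0,\dots,H_L$ compute $V,U,P^a,\Phi^a,f_2,b,Q$ and $\Gamma$.
> 2. Compute the multiplication map by
> $$\mu=\Gamma^\dagger\big(Qf_2b^\dagger\Phi^a\big)_{a=0}^L.\tag{3.2}$$
> 3. Compute $\mathcal D=\mu^{-1}(V_1)$ and the space $\mathcal A$ of linear maps $X:U\to U$ such that $XD=DX^\top$ for all $D\in\mathcal D$.
> 4. Draw a standard Gaussian element of $\mathcal A$. Take its eigenspaces as $U_1,\dots,U_d$.
> 5. For each $i$, draw a standard Gaussian $u\in U_i$. Diagonalize multiplication by $u$ on $\mathbb R1\oplus U_i$. Apply the spectral projectors to $1$ to obtain the indicators $1\{x_i=k\}$.
> 6. Expand each $P1\{x_i=k\}$ and each $c_g$ in the basis formed by $1$ and the indicators $1\{x_j=l\}$, $l\le q$. Add back the readout means.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 3.1 returns, with probability one, all transition laws and readout laws up to relabeling. In particular it returns the Granger graph of the hidden series. It uses $(dmrL)^{O(1)}$ arithmetic operations and $d+1$ eigendecompositions.*

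*Furthermore, let another hidden MTD model have at most $d$ hidden series with $m$ categories, and the same joint laws of the observations at four time points. Then it is a relabeling of the true model.*

The competing model may have any graph and any parameter values. The number $d$ need not be supplied, since it can be read from the ranks in Assumption 1.

### 3.3. Generic networks

For a directed graph $G$ on the hidden series, let $\Theta_G$ be the set of models with strictly positive transition and readout laws in which $p_i$ depends only on the parents of $i$ in $G$. This is an open convex subset of an affine space. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

**Theorem 2.** *Suppose that $G$ contains all self-loops, and that every vertex can be reached from a directed cycle of length at least $2L+3$. If*

$$r\ge2q\lceil d/L\rceil,$$

*then Assumptions 1–3 hold generically in $\Theta_G$.*

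Thus a strongly connected graph with a cycle of length $\ell\ge5$ needs only $O(d/\ell)$ readouts with $m$ categories. If $G$ is Hamiltonian and $d\ge11$, we may take $L=\lceil d/3\rceil$, and six such readouts suffice. So does a single readout with $6q+1$ categories, which for binary hidden series is one series with seven categories.

The theorem covers sparse as well as dense graphs. For example, random regular digraphs of any fixed degree at least three are Hamiltonian with high probability [5]. The algorithm is given neither the graph nor the cycle.

### 3.4. Directly observed series

Readouts that mix several series do not feed back into the network. We now suppose instead that $y_t=(x_{it})_{i\in O}$ for a set $O$ of six series of the chain itself. Genericity then refers to the transition laws alone.

**Theorem 3.** *Let $d\ge11$ and $L=\lceil(d-1)/5\rceil$. Suppose that $G$ contains all self-loops and the following edges:*

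1. *edges from every series to one observed series $o$;*
2. *a cycle through the other $d-1$ series, on which every $L$ consecutive series include an observed one;*
3. *edges into each observed series from a pair of hidden series, the six pairs being distinct.*

*Then, generically, the conclusions of Theorem 1 hold for a modified algorithm with one more eigendecomposition, and for competing MTD chains with at most $d$ series of which six are observed. In particular, a generic fully connected MTD model can be recovered in polynomial time from any six of its series.*

## 4. Estimation Consistency

Given $y_1,\dots,y_T$, we estimate $H_0,\dots,H_L$ from empirical frequencies and run Algorithm 3.1 with three changes:

- Before a pseudoinverse, range or kernel is taken, the matrix is truncated to its population rank. This rank is a known function of $d,m,L$.
- Operators are compressed to the estimated subspaces on which they act.
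- In Step 4 the eigenvalues are sorted by real part and grouped $q$ at a time.

Let $\sigma\in(0,1]$ be a lower bound on the nonzero singular values of the two matrices in Assumption 1, and of $b$, $f_2|_{\ker b}$ and $\Gamma$. Let $t_{\rm mix}$ be the first time $t\ge1$ at which the hidden chain, from every initial state, is within $1/4$ of $\pi$ in total variation. Below, $C$ denotes an absolute constant whose value may change.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, and let $\varepsilon,\alpha\in(0,1)$. If*

$$T\ge\left(\frac{dmrL}{\sigma\alpha}\right)^{C}\frac{t_{\rm mix}}{\varepsilon^2},$$

*then with probability at least $1-\alpha$ the estimates satisfy, after relabeling,*

$$\max_{i,k,x}|\hat p_i(k\mid x)-p_i(k\mid x)|\le\varepsilon,$$

*and likewise for the readout laws. On this event, thresholding $\hat\delta_{ij}$ at $2\varepsilon$ gives the exact Granger graph whenever every nonzero $\delta_{ij}$ exceeds $4\varepsilon$.*

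A bounded number of readouts does not force $\sigma$ to be exponentially small.

**Proposition 5.** *For every $L\ge1$ and $d=6L$, there is a model with seven readouts of $m$ categories that has the following property. Every hidden MTD model whose conditional probabilities are within $(dm)^{-C}$ of its own satisfies Assumptions 1–3, with $\sigma\ge(dm)^{-C}$ and $t_{\rm mix}\le Cd\log d$.*

On this set, both the running time and the required sample size are polynomial in $d$.

## 5. Discussion

The additive form that makes the MTD likelihood convex also makes hidden MTD networks tractable. Conditional means are linear and conditional covariances are quadratic, so the whole computation takes place in a space of dimension $O(d^2m^2)$.

The conditions given here are sufficient, and we do not claim that they are necessary. Theorems 2 and 3 need long feedback loops, and they need each hidden series to affect an observed series directly. Acyclic networks, and bounded-degree networks observed at a few vertices, are not covered.

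The running time is always polynomial, but the sample bound need not be. Assumption 1 uses forecasts at least $n/r$ steps ahead. If forecasts decay at a fixed geometric rate, then $\sigma$ is exponentially small in $n/r$, up to polynomial factors. Whether higher moments can avoid this cost in polynomial time is open.

## SM1. Proofs of Results in Section 3

### SM1.1. Useful lemmas

Put $\mathcal B=\operatorname{span}\{c_g\}\odot U$. For $a\ge0$ define

$$K_a:\mathcal D^a\to V,\qquad K_a(D_0,\dots,D_{a-1})=\sum_{e<a}P^eJD_e,$$

and let $\mathcal Y_a$ be its range. Then $\dim\mathcal Y_a\le a\kappa$.

For $w\in\mathbb R^\Omega$ put

$$B_s=\sum_{j,g,g'}w_{sjgg'}\,c_g\odot P^jc_{g'}\in\mathcal B,\qquad M_e=\sum_{s=e+1}^L\Phi^{s-1-e}B_s.$$

Thus $bw=\sum_s\Phi^sB_s$ and $f_2w=\sum_sP^s\mu B_s$. Define

$$\Lambda:\mathbb R^\Omega\to\mathcal S\oplus\mathcal D^L,\qquad\Lambda w=(bw,\Delta M_0,\dots,\Delta M_{L-1}).$$

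These maps are defined whether or not Assumption 1 holds. That assumption implies

$$U=\operatorname{span}\{P^sc_g:1\le s\le L,\ g\in\mathcal I\}.\tag{SM1.1}$$

**Lemma SM1.1.** *(Accumulated covariances) The range of $P^a\mu-\mu\Phi^a$ lies in $\mathcal Y_a$, and*

$$f_2w-\mu bw=K_L(\Delta M_0,\dots,\Delta M_{L-1}).\tag{SM1.2}$$

*In particular $\mathcal R\subseteq\mathcal Y_L$. Under (SM1.1), every sequence $(B_s)\in\mathcal B^{L+1}$ arises from some $w$, and $b$ is onto.*

*Proof.* Telescoping and (2.3) give

$$P^a\mu-\mu\Phi^a=\sum_{e<a}P^eJ\Delta\Phi^{a-1-e}.\tag{SM1.3}$$

Apply this to $B_a$ and sum over $a$ to obtain (SM1.2).

Under (SM1.1) the elements $c_g\odot P^jc_{g'}$ span $\mathcal B$. Also $PU=U$, so $\Phi^s\mathcal B=\operatorname{span}\{P^sc_g\}\odot U$. By (SM1.1) again, these spaces sum to $\mathcal S$. ∎

**Lemma SM1.2.** *(Splitting) The space $\mathcal A$ is spanned by the projections $E_i$ of $U=\bigoplus_iU_i$ onto its summands.*

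*Proof.* The condition $XD=DX^\top$ does not depend on the basis. Choose a basis $(e_a)$ adapted to the direct sum. For $D=e_ae_a^\top$ and $a'\ne a$, the $(a',a)$ entry of $XD-DX^\top$ is $X_{a'a}$. For $D=e_ae_{a'}^\top+e_{a'}e_a^\top$ with $a\ne a'$ in the same block, the $(a,a')$ entry is $X_{aa}-X_{a'a'}$. So every $X\in\mathcal A$ is diagonal and constant on blocks. The converse is immediate. ∎

**Lemma SM1.3.** *(Sufficient conditions) Under Assumption 1, if $\Lambda$ is onto and $K_{L+1}$ is injective, then Assumptions 2 and 3 hold.*

*Proof.* By (SM1.2), surjectivity of $\Lambda$ gives $\mathcal R=\mathcal Y_L$. This space has dimension $L\kappa$ because $K_L$ is injective.

Suppose that $\Gamma F=0$ and $F\ne0$. Then $F\in\mathcal Y_L$, so $F=\sum_{e\le a}P^eJD_e$ with $a<L$ and $D_a\ne0$. The function $P^{L-a}F$ is the image under $K_{L+1}$ of a sequence whose last entry is $D_a$. By injectivity it is not in $\mathcal Y_L$. This contradicts $QP^{L-a}F=0$. ∎

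We test surjectivity of $\Lambda$ by duality. A functional on $\mathcal S\oplus\mathcal D^L$ is a tuple $(\Psi_0,W_0,\dots,W_{L-1})$ of functionals on $\mathcal S$, where each $W_s$ vanishes on $\mathcal X$. Define

$$\Psi_{s+1}=\Psi_s\Phi+W_s,\qquad0\le s<L.\tag{SM1.4}$$

The value of the tuple on $\Lambda w$ is $\sum_{s=0}^L\Psi_s(B_s)$. Under (SM1.1), it therefore annihilates the range of $\Lambda$ exactly when every $\Psi_s$ vanishes on $\mathcal B$.

The *standard basis* of $V$ consists of $1$, the centered indicators $1\{x_i=k\}-\pi(x_i=k)$ for $k\le q$, and their products across two distinct series. The indicators also give standard bases of $U$, $\mathcal S$ and $\mathcal D$.

In all examples below, each series either copies the previous value of a randomly chosen series or is drawn uniformly. The stationary marginals are then uniform by symmetry. For a zero-sum function $u$ on $\{1,\dots,m\}$, write $u_i=u(x_i)\in U_i$.

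**Lemma SM1.4.** *(Rings) Let $\tau$ be a permutation of the series. Let series $i$ copy series $\tau i$ with probability $\rho\in(0,1)$, and otherwise be uniform. Suppose that for every $i$, one of $i,\tau i,\dots,\tau^{L-1}i$ is directly observed.*

1. *Each standard basis element of $V$, multiplied by some $\rho^e$ with $0\le e\le3L+2$, is an entry of $\mathbb E[\xi\mid x_0]$. The same holds for $\mathbb E[\eta\mid x_0]$. Assumption 1 holds.*
2. *Let $(\Psi_s)$ satisfy (SM1.4). For $i\ne j$ and $0\le s\le L$, there are $s'\in\{0,\dots,L\}$, an observed $i'$, and $j'\ne i'$ such that*
$$\Psi_s(u_i\odot v_j)=\rho^{2(s-s')}\Psi_{s'}(u_{i'}\odot v_{j'}).$$

*Proof.* We have $Pu_i=\rho u_{\tau i}$. Every series equals $\tau^so$ for some observed $o$ and $1\le s\le L$, which gives (SM1.1).

For $i\ne i'$, write $i=\tau^so$ and $\tau^{-s}i'=\tau^jo'$ in this way. Then

$$P^s(u_o\,P^jv_{o'})=\rho^{2s+j}u_iv_{i'}.$$

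This proves the claim about $\xi$. The law $\pi$ is uniform, and the reversed chain is the same model with $\tau^{-1}$ in place of $\tau$. The same argument, with one extra step, proves the claim about $\eta$. Hence $f$ is onto and $h$ is injective. Together with (SM1.1), this gives Assumption 1.

For the second part, (SM1.4) gives $\Psi_{s+1}(u_i\odot v_j)=\rho^2\Psi_s(u_{\tau i}\odot v_{\tau j})$. Choose $s'$ so that $\tau^{s-s'}i$ is observed. ∎

### SM1.2. Proof of Theorem 1

Lemma SM1.1 and Assumption 2 give $\mathcal R=\mathcal Y_L$. Hence $Qf_2=Q\mu b$, and $QP^a\mu=Q\mu\Phi^a$ for $0\le a\le L$. Since $b$ is onto, $bb^\dagger$ is the identity on $\mathcal S$. Therefore

$$QP^a\mu=Q\mu\Phi^a=Qf_2b^\dagger\Phi^a,\qquad0\le a\le L.\tag{SM1.5}$$

The left sides together form $\Gamma\mu$, so Assumption 3 gives (3.2).

Step 3 is correct by (2.2). By Lemma SM1.2, a Gaussian element of $\mathcal A$ is $\sum_i\theta_iE_i$, and the $\theta_i$ are almost surely distinct. Step 4 thus returns the $U_i$ in some order.

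The space $\mathbb R1\oplus U_i$ is the algebra of all functions of $x_i$, and $\mu$ gives its multiplication. A Gaussian $u\in U_i$ almost surely takes $m$ distinct values. The spectral projectors of multiplication by $u$ are then multiplication by the $m$ indicators. Step 5 returns these indicators in some order.

Step 6 returns $P1\{x_i=k\}=p_i(k\mid\cdot)$ and the readout laws. All matrices have polynomial size.

Finally, consider a competing model with $d'\le d$ hidden series. It has the same matrices $H_a$. By (3.1), its space $V$ has dimension at least $\nu$, so $d'=d$. Assumptions 1–3 depend only on $d$, $m$ and the $H_a$, so the competing model satisfies them too. The algorithm has the same input for both models and recovers each of them. They are therefore relabelings of one another. ∎

### SM1.3. Proof of Theorem 2

On $\Theta_G$ the stationary law is a rational function of the parameters. So are the entries of $H_0$, and those of $\Lambda$ and $K_{L+1}$ in the standard bases. Each hypothesis of Lemma SM1.3 says that such a matrix has its largest possible rank. It therefore holds generically as soon as it holds at one point of $\Theta_G$. We may use different points for different hypotheses.

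**Assumption 1 and surjectivity of $\Lambda$.** Let series $i$ keep its value with probability $\lambda_i$ and otherwise be uniform, where the $\lambda_i\in(0,1)$ are distinct. Then $Pu_i=\lambda_iu_i$.

Partition the series into $\lceil d/L\rceil$ groups of size at most $L$. Choose the $c_g$ so that their span contains

$$\sum_{i\in I}u_i\quad\text{and}\quad\sum_{i\in I}\lambda_iu_i$$

for every group $I$ and every zero-sum $u$. This takes at most $2q\lceil d/L\rceil\le r$ functions. Small multiples of any prescribed functions in $U$ can be realized as the $c_g$ by perturbing uniform readout laws, with the omitted category absorbing the change.

The Vandermonde determinant gives (SM1.1), so $b$ is onto. In this model $J\mathcal D\subseteq V_1$, so $f_2\equiv\mu b$ modulo $V_1$ by (SM1.2). Hence $f$ is onto.

The process is reversible, so the entries of $\mathbb E[\eta\mid x_0]$ are the columns of $Pf$. These span $V$, because $P$ is invertible on $V$. Since $\pi$ has full support, $h$ is injective. This proves Assumption 1.

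Now let $(\Psi_s)$ satisfy (SM1.4) and vanish on $\mathcal B$. For $i\ne j$,

$$\Psi_s(u_i\odot v_j)=(\lambda_i\lambda_j)^s\Psi_0(u_i\odot v_j).$$

For every group $I$, the element $\sum_{i\in I}(\lambda_i-\lambda_j)u_i\odot v_j$ lies in $\mathcal B$ and has no term with $i=j$. Therefore

$$\sum_{i\in I\setminus\{j\}}\lambda_i^s(\lambda_i-\lambda_j)\Psi_0(u_i\odot v_j)=0,\qquad0\le s\le L.$$

By the Vandermonde determinant, every $\Psi_s$ vanishes on $\mathcal X$. Applying $\Psi_s$ to $\sum_{i\in I}u_i\odot v_j$ with $j\in I$ shows that it also vanishes on $\mathcal D$. So all $\Psi_s$ and $W_s$ are zero, and $\Lambda$ is onto.

**Injectivity of $K_{L+1}$.** Take a maximal family of vertex-disjoint cycles of length at least $2L+3$. Every other cycle this long meets the family, so every vertex can be reached from it. Choose a parent $\tau i$ for each $i$: its predecessor on its cycle, or otherwise its predecessor on a shortest path from the family.

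Every cycle of the map $\tau$ has length at least $2L+3$. Hence the sets

$$\{i,\tau^ei\},\qquad1\le i\le d,\quad1\le e\le L+1,$$

have two elements and are all distinct. Indeed, a coincidence would produce a cycle of $\tau$ of length at most $2L+2$.

Let series $i$ copy itself, copy $\tau i$, or be uniform, each with probability $1/3$. Then $Pu_i=(u_i+u_{\tau i})/3$. Put

$$V^{(a)}=V_1+\sum_{e=1}^a\sum_iU_iU_{\tau^ei}.$$

Direct expansion gives

$$J(u_i\odot v_i)\equiv-\tfrac19(u_iv_{\tau i}+v_iu_{\tau i})\pmod{V^{(0)}},$$

$$P(u_iv_{\tau^ei})\equiv\tfrac19u_iv_{\tau^{e+1}i}\pmod{V^{(e)}},\qquad1\le e\le L.$$

By induction, for $0\le a\le L$,

$$P^aJ(u_i\odot v_i)\equiv-9^{-a-1}\big(u_iv_{\tau^{a+1}i}+v_iu_{\tau^{a+1}i}\big)\pmod{V^{(a)}}.$$

Thus $P^aJ$ maps $\mathcal D$ into $V^{(a+1)}$, and it is injective modulo $V^{(a)}$. In a nonzero sequence $(D_0,\dots,D_L)$, the contribution of the last nonzero entry cannot cancel. So $K_{L+1}$ is injective, and Lemma SM1.3 completes the proof. ∎

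### SM1.4. Proof of Theorem 3

Let $U_O$ and $\mathcal D_O$ be the parts of $U$ and $\mathcal D$ that belong to the observed series, and put $\kappa_O=\dim\mathcal D_O$. Now $\mathcal B=U_O\odot U$. Since $M_{L-1}=B_L$, we have $\Delta M_{L-1}\in\mathcal D_O$. By (SM1.2), both $\mathcal R$ and the range of $f_2-\mu b$ lie in

$$\mathcal Y'=\mathcal Y_{L-1}+P^{L-1}J\mathcal D_O.$$

Put $\mathcal N=\{F\in V:P^aF\in\mathcal R\text{ for }0\le a<L\}$. We keep Assumption 1 and replace Assumptions 2 and 3 by

$$\begin{gathered}\dim\mathcal R=(L-1)\kappa+\kappa_O,\\ \dim(\mathcal R+P\mathcal R+P^2\mathcal R)=(L+1)\kappa+\kappa_O,\\ \mathcal N\cap(V_1+\mu\mathcal B)=0.\end{gathered}\tag{SM1.6}$$

These conditions are again observable, because $\mu\mathcal B$ is spanned by the columns of $f_2$ with $s=0$.

**Recovery.** The first condition gives $\mathcal R=\mathcal Y'$, so $Q\mu=Qf_2b^\dagger$ is known. Since $L\ge2$,

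$$\mathcal R+P\mathcal R+P^2\mathcal R=\mathcal Y_{L+1}+P^{L+1}J\mathcal D_O.$$

The second condition therefore makes $K_{L+1}$ injective.

Next, $\mathcal N=J\mathcal D_O$. To see this, let $F=\sum_{e\le a}P^eJD_e\in\mathcal R$ with $a<L$ and $D_a\ne0$. If $a\ge1$, then $P^{L-a}F\notin\mathcal R$. If $a=0$, then $F\in\mathcal N$ exactly when $D_0\in\mathcal D_O$.

For $M\in\mathcal S$, consider the following linear equations in $F\in V$, whose coefficients are known:

$$QP^aF=Q\mu\Phi^aM.\tag{SM1.7}$$

By Lemma SM1.1, the equations with $0\le a<L$ have solution set $\mu M+\mathcal N$. So $\mu$ is known modulo $\mathcal N$.

Let $F=\mu M+JD$ with $D\in\mathcal D_O$. By (SM1.3), the equation with $a=L$ says that

$$P^LJD+P^{L-1}J\Delta M\in\mathcal R.$$

This holds exactly when $D=0$ and $\Delta M\in\mathcal D_O$. Thus the full system, $0\le a\le L$, is solvable exactly for $M\in\mathcal X+\mathcal D_O$, and its solution is then $\mu M$. We have computed the space $\mathcal X+\mathcal D_O$ and the map $\mu$ on it.

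The annihilator of this space is $\bigoplus_{i\notin O}U_i^*\odot U_i^*$, where $U_i^*$ consists of the functionals vanishing on all $U_j$ with $j\ne i$. Apply Lemma SM1.2 in $(U/U_O)^*$. One eigendecomposition then gives the spaces $U_i^*$ for $i\notin O$, and hence the spaces $U_i+U_O$. The sum of the symmetric squares of the latter is $\mathcal D+\mathcal B$.

By (2.2) and the third condition,

$$\mathcal D=\{M\in\mathcal D+\mathcal B:\mu M\in V_1+\mathcal N\}.$$

For $M\in\mathcal D$, the function $\mu M$ is the unique element of $(\mu M+\mathcal N)\cap V_1$. So $\mu$ is known on all of $\mathcal S$, and Steps 3–6 apply. Uniqueness follows as in Theorem 1, because we used only observable conditions.

**Genericity.** By the computations above, Assumption 1 and (SM1.6) follow from four maximal-rank conditions. We check each at one parameter value.

*(i) Assumption 1.* Apply Lemma SM1.4, with $\tau$ following the given cycle and fixing $o$.

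*(ii) $K_{L+2}$ is injective.* Every vertex can be reached from the cycle, and its length is $d-1\ge2L+5$. The last part of Section SM1.3 applies with $L+1$ in place of $L$.

*(iii) $\Lambda$ maps onto $\mathcal S\oplus\mathcal D^{L-1}\oplus\mathcal D_O$.* Keep the ring from (i). Let $o$ copy a uniformly chosen series with probability $1/2$, so that $Pu_o=\sum_iu_i/(2d)$. Then (SM1.1) still holds.

Let $(\Psi_s)$ satisfy (SM1.4) and vanish on $\mathcal B$. Lemma SM1.4(2) applies to pairs on the ring, and pairs involving $o$ lie in $\mathcal B$. So each $\Psi_s$ vanishes on $\mathcal X+\mathcal D_O$. For $s<L$ and $j$ on the ring,

$$0=\Psi_{s+1}(u_o\odot v_j)=\frac{\rho}{2d}\Psi_s(u_{\tau j}\odot v_{\tau j}).$$

Hence $\Psi_s=0$ for $s<L$. It follows that $W_s=0$ for $s<L-1$, and that $W_{L-1}=\Psi_L$ vanishes on $\mathcal D_O$. The functional is thus zero on the stated target.

*(iv) $J:\mathcal D_O\to V/(V_1+\mu\mathcal B)$ is injective.* This quotient is the sum of the spaces $U_jU_{j'}$ over pairs of hidden series. Let each observed $i$ copy each of its two designated hidden parents $j,j'$ with probability $1/3$, and let all other draws be uniform. The image of $u_i\odot v_i$ is $-(u_jv_{j'}+v_ju_{j'})/9$. The six pairs are distinct, so the map is injective. ∎

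## SM2. Proof of Estimation Consistency

### SM2.1. Proof of Theorem 4

Call a quantity *moderate* if it is at most $(dmrL/(\sigma\alpha))^C$. We show that, with probability at least $1-\alpha/2$ over its Gaussian draws, the algorithm amplifies small input errors by a moderate factor.

**Norms.** The standard coefficients of $F\in V$ are averages of values, first differences or second differences of $F$. They are therefore at most $4\|F\|_\infty$. Conversely, $\|F\|_\infty$ is at most the sum of their absolute values.

Since $P$ is a contraction in the supremum norm, the maps $f,h,P^a,\Phi^a,\mu$ and $E_i$ have moderate norms in standard coordinates. The inverse of $h$ on its range is $fH_0^\dagger$, which also has moderate norm. So the change between standard and observable coordinates has moderate distortion.

**Pseudoinverses.** Wedin's inequality [18] states that matrices $X,Y$ of equal rank satisfy

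$$\|X^\dagger-Y^\dagger\|\le2\|X^\dagger\|\,\|Y^\dagger\|\,\|X-Y\|.$$

Suppose that $\|\hat X-X\|\le\delta\le1/(2\|X^\dagger\|)$. The truncation $Y$ of $\hat X$ to the rank of $X$ has $\|Y-X\|\le2\delta$ and $\|Y^\dagger\|\le2\|X^\dagger\|$. Hence

$$\|Y^\dagger-X^\dagger\|\le8\|X^\dagger\|^2\delta.$$

We represent ranges and kernels by the projectors $XX^\dagger$ and $I-X^\dagger X$, so this bound controls them too.

In Steps 1 and 2, $\|X^\dagger\|\le1/\sigma$ by the definition of $\sigma$. For the remaining steps it suffices to check standard coordinates:

- The map $\mu$ modulo $V_1$ is a coordinate projection.
- The proof of Lemma SM1.2 bounds the distance of a matrix from $\mathcal A$ by a polynomial multiple of the residual in the defining equations.
- The spanning sets used for $V_1$, for $\mathbb R1\oplus U_i$ and in Step 6 have polynomial condition numbers.

So every pseudoinverse has moderate norm.

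**Spectral projectors.** Couple the exact and empirical algorithms by projecting the same ambient Gaussian vectors onto their respective subspaces. In the exact Step 4, $\theta_i-\theta_j$ is a centered Gaussian variable with standard deviation at least $1/\|E_i\|_F$. In Step 5, the difference of two values of $u$ is likewise Gaussian, and the reciprocal of its standard deviation is moderate.

By a union bound, with probability at least $1-\alpha/2$ all the Gaussian vectors have moderate norm, and all gaps between distinct eigenvalues are at least some $\gamma$ with $1/\gamma$ moderate.

The exact spectral projectors have moderate norms. The resolvent therefore has moderate norm on the circles of radius $\gamma/3$ about the eigenvalues. By the resolvent identity and the contour formula for projectors, a small perturbation preserves the number of eigenvalues in each circle. It moves each projector by at most a moderate multiple of its size. Sorting by real part finds these clusters.

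The algorithm consists of a bounded number of rounds of such operations and of matrix sums and products, with the indices $a$ and $i$ treated in parallel. Hence there is a moderate $K\ge1$ such that an entrywise error $\delta\le1/K$ in the moments gives an output error of at most $K\delta$.

**Sampling error.** Each entry of $H_a$ is a polynomial of bounded degree in a bounded number of probabilities. Each of these is the probability of an event that depends on a window of at most $5L+2$ consecutive times.

The indicators of two such events, with windows $t$ steps apart, have covariance at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ in absolute value. Each empirical frequency therefore has variance at most $C(L+t_{\rm mix})/T$. Chebyshev's inequality and a union bound give $\delta\le\varepsilon/K$ with probability at least $1-\alpha/2$ for the stated $T$.

Finally, $\delta_{ij}$ is a maximum of differences between two values of $p_i$, so $|\hat\delta_{ij}-\delta_{ij}|\le2\varepsilon$. ∎

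### SM2.2. Proof of Proposition 5

Index the series by $\mathbb Z_d$. Put $\rho=1-1/d$ and $e(i)=1+(i\bmod2L)$. For a small $\beta\ge0$, let series $i$

- copy series $i+1$ with probability $\rho(1-\beta)$;
- copy series $i+1+e(i)$ with probability $\rho\beta$;
- be uniform otherwise.

Six readouts copy the series $0,L,\dots,5L$. The seventh copies a uniformly chosen series.

Traced backward, each chain of copies ends at each step with probability $1/d$. Hence $t_{\rm mix}\le Cd\log d$.

Suppose every conditional probability is changed by at most $\delta$. A coupling shows that the $t$-step kernel changes by at most $tdm\delta$ in total variation. Taking $t=t_{\rm mix}$ shows that $\pi$ changes by at most $2t_{\rm mix}dm\delta$. So in standard coordinates $f,h,\Lambda$ and $K_{2L}$ change by at most $(dm)^C\delta$. For inverse-polynomially small $\delta$, the mixing bound also persists.

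Call an injective or surjective map *well conditioned* if its nonzero singular values are at least $(dm)^{-C}$.

First take $\beta=0$. All powers of $\rho$ in Lemma SM1.4 lie between positive absolute constants. The Gram matrix of the standard basis under the uniform law has least eigenvalue at least $m^{-4}$. By Lemma SM1.4(1), the maps $f$ and $h$, and the spanning family in (SM1.1), are well conditioned.

Now let $(\Psi_s)$ satisfy (SM1.4), and let $\delta$ bound its values on the generators $c_g\odot P^jc_{g'}$ of $\mathcal B$. Lemma SM1.4(2) bounds each $\Psi_s$ on $\mathcal X$ by $(dm)^C\delta$. The seventh readout supplies the elements $d^{-1}\sum_iu_i\odot v_j$, which give the same bound on $\mathcal D$. By (SM1.4), the $W_s$ obey it too. Thus $\Lambda$ is onto and well conditioned.

These conclusions persist for $\beta=(dm)^{-C_0}$, where $C_0$ is a large constant.

For $0\le a<2L$ and $j=i+1+a$, we have, modulo $V_1$,

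$$P^aJ(u_i\odot v_i)=-\beta\rho^{2a+2}\big(u_jv_{j+e(i)}+v_ju_{j+e(i)}\big)+O\big((dm)^C\beta^2\big).$$

Since $1\le e(i)\le2L<d/2$, the pair $\{j,j+e(i)\}$ determines $j$ and $e(i)$. It then determines $i$ modulo $2L$, hence $a$, and hence $i$. So the leading terms for different $(a,i)$ occupy different blocks of $V$. For large $C_0$, the map $K_{2L}$ is therefore injective and well conditioned.

All these properties persist within distance $(dm)^{-C}$ of the model. Assumptions 1–3 hold there by Lemma SM1.3. By (3.1) and (SM1.2), the two matrices in Assumption 1, $b$ and $f_2|_{\ker b}$ are well conditioned on their ranges.

It remains to treat $\Gamma$. If $\|\Gamma F\|\le\delta$, there are $D,D'\in\mathcal D^L$ with

$$\|F-K_LD\|\le\delta,\qquad\|P^LF-K_LD'\|\le\delta.$$

Then $K_{2L}(-D',D)=P^LK_LD-K_LD'$ has norm at most $(dm)^C\delta$. Since $K_{2L}$ is well conditioned, the same kind of bound holds for $D$, and hence for $F$. Therefore $\sigma\ge(dm)^{-C}$. ∎
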